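# What One Stochastic Gradient Run Reveals: An Exact Test for Adaptive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive inverse reinforcement learning (IRL) recovers a cost function by watching a stochastic gradient algorithm minimize it. Existing nonparametric guarantees need a learner that explores forever, typically by restarting. We determine what can be recovered from a single run with decreasing step sizes $\eta_k$.

For Gaussian gradient noise we prove a zero–one law. A rival cost can be refuted with certainty if an explicit deterministic series diverges, and never if it converges. The terms of the series are ground-state energies of killed Langevin diffusions. The minimum may be degenerate or non-isolated.

At a nondegenerate minimum, let $m=\sup\{j:\sum_k\eta_k^{j-1}=\infty\}$. When $m$ is finite, the run determines exactly the Taylor polynomial of degree $m$, and a recursive algorithm recovers its coefficients at optimal rates. For logistic regression in dimension $N$ and $m\ge3$, it follows that the run determines a generic training set up to a sharp size threshold, asymptotic to $N^{m-1}/m!$.

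## I. Introduction

A *forward learner* runs stochastic gradient descent (SGD) once, lowers its step size as it goes, and settles near a minimum of its cost $J$. An *inverse learner* records every iterate. How much of $J$ can the inverse learner ever know?

We answer with a necessary and sufficient condition that applies to all inverse learning methods. The table gives its consequences near a nondegenerate minimum. The noise variance is $\sigma^2$, and costs are understood up to an additive constant.

| Step size $\eta_k$ | What the run determines |
|---|---|
| $k^{-\gamma}$, $1/2<\gamma<1$ | the minimizer and the Hessian there |
| $k^{-\gamma}$, $0<\gamma\le1/2$ | the Taylor polynomial of degree $\lfloor1/\gamma\rfloor+1$ |
| slower than every power | at least the whole Taylor series |
| $2u/(\sigma^2\log k)$ | the cost on the part of the well below height $u$ |

### A. Context

*1) Passive Langevin dynamics.* Krishnamurthy and Yin [2] feed the observed gradients, weighted by a kernel, into a Langevin sampler for the Gibbs measure $\propto e^{-\beta J}$. Snow and Krishnamurthy [1] study this scheme at finite sample sizes, and [3] replaces the kernel by Malliavin weights. The forward learner in these works is repeatedly re-initialized.

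*2) Why a single run?* The analysis in [1] keeps the conditional variance of $\nabla J(\theta_k)$ bounded below, which rules out vanishing step sizes. That paper describes a tension between exploration and exploitation and raises the case of learners that do not restart. An observer cannot make a learner restart, so it must rely on the fluctuations that remain as the learner converges.

### B. Relation to Earlier Work

Parametric rewards are estimated from a learning agent in [4], [5]. Lai and Robbins [6] showed that the slope of a regression function can be estimated along a Robbins–Monro path. Belomestny, Naumov and Samsonov [7] prove single-trajectory lower bounds using the fact that information about curvature grows like $\sum_k\eta_k$. These are the closest results we know, and they concern the second derivative of the cost. We treat derivatives of all orders, and also differences that no derivative detects.

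Kakutani's dichotomy [8] concerns independent observations. Its extension to dependent ones [9] reduces our question to the convergence of a *random* series along the SGD path. The work is to decide when that series converges.

We borrow the view of the step size as a temperature (see [10]), slow-cooling arguments from simulated annealing [11]–[13], and the use of principal eigenvalues for rare events of reversible chains [14]. We are not aware of an earlier exact summability test for general additive functionals of SGD.

### C. Main Result and Proof Technique

*Main Result (Informal).* Let $\pi_k$ be the Gibbs measure of the well at temperature $\sigma^2\eta_k/2$. The run refutes a rival cost $J'$ if and only if

$$\sum_k\ \inf_{\int\phi^2d\pi_k=1}\int\Big(\sigma^2\eta_k^2|\nabla\phi|^2+\min\{1,|\nabla J'-\nabla J|^2\}\,\phi^2\Big)d\pi_k=\infty .$$

*Proof Technique.* SGD is neither reversible nor time-homogeneous. The relevant events can be rare, so approximating the path law to within a small total variation error is not enough.

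We construct a reversible kernel that matches one SGD step to relative order $\eta^2$. Over a full mixing time, the two path laws then agree up to a constant *factor* and a summable error. The spectral theorem evaluates the information gained in each such block, and a conditional Borel–Cantelli lemma adds up the blocks.

### D. Organization

Section II gives the model. Section III states the test, and Section IV treats reconstruction at a nondegenerate minimum. Section V gives applications. Sections VI and VII prove the test, and the Appendix contains the remaining proofs.

## II. Modeling a Forward Learner That Does Not Restart

Let $J:\mathbb R^N\to\mathbb R$ be smooth, and not necessarily convex. From a fixed $\theta_1$, the forward learner runs

$$\theta_{k+1}=\theta_k-\eta_kg_k,\qquad g_k=\nabla J(\theta_k)+\xi_k. \tag{1}$$

The inverse learner knows the step sizes and sees the iterates, and hence the $g_k$. Write $\mathcal F_k=\sigma(\theta_1,\dots,\theta_k)$, and let $P_J$ be the law of the infinite run.

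**A1.** $\eta_k\downarrow0$, $k\eta_k\to\infty$ and $\eta_k/\eta_{k+1}=1+O(1/k)$.

**A2.** The $\xi_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

Let $\mathcal E$ be an event. A $C^1$ rival cost $J'$ is

- *refutable on $\mathcal E$* if $P_J(\cdot\cap\mathcal E)\perp P_{J'}$;
- *irrefutable on $\mathcal E$* if $P_J(\cdot\cap\mathcal E)\ll P_{J'}$.

In the first case there is an error-free test. In the second, whatever holds almost surely under $J'$ also holds almost surely on $\mathcal E$ under $J$. If $P_J(\mathcal E)>0$, no quantity that differs between the two costs can then be estimated consistently on $\mathcal E$ under both. The observer may still gain a finite amount of evidence.

## III. Main Result I. A Spectral Test for Identifiability

### A. Assumptions

Let $U$ be a bounded open set, and let $\mathcal E_U$ be the event that $\theta_k\in U$ for all large $k$.

**A3** ($U$ is a well). There is $\bar J\in C^3(\mathbb R^N)$ such that $J-\bar J$ is constant on $U$, $\min\bar J=0$, and the derivatives of $\bar J$ of orders one to three are bounded. For some $\alpha\in[0,1]$ and all large $\beta$, the Gibbs measure $\pi_\beta\propto e^{-\beta\bar J}$ exists and satisfies

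$$\operatorname{Var}_{\pi_\beta}\phi\le C\beta^{-\alpha}\int|\nabla\phi|^2d\pi_\beta .$$

**A4** (cooling rate). $\eta_k\log k=O(1)$ and $\log^2k=O(k\eta_k^{3-\alpha})$.

*Discussion of assumptions.* A3 places no condition on $J$ outside $U$. It holds for a ball $U=B_R$ whenever $J$ is convex on the concentric ball $B_{2R}$ and has a local minimizer $\theta^*$ in $B_R$.

To see this, center the balls at the origin and put $\bar J=\chi\,(J-J(\theta^*))+K\psi(|\cdot|)$. Here $\chi$ is a cutoff equal to one on $B_{2R}$ and supported in $B_{3R}$. The smooth convex function $\psi$ vanishes on $[0,R]$, has $\psi''>0$ on $[2R,3R]$, and is eventually linear. For large $K$, $\bar J$ is convex.

The Poincaré constant of a log-concave measure is at most a universal constant times its total variance [15]. So A3 holds with $\alpha=0$, and with $\alpha=1$ if $\nabla^2J(\theta^*)\succ0$.

A4 allows logarithmic cooling. It also allows $\eta_k=k^{-\gamma}$ for $\gamma<1/3$ in every well, and for $\gamma<1/2$ when $\alpha=1$. Section IV handles faster schedules at nondegenerate minima.

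### B. Main Result and Discussion

Put $\beta_k=2/(\sigma^2\eta_k)$, $\pi_k=\pi_{\beta_k}$ and $\tau_k=\eta_k^{\alpha-2}$. Up to a constant, $\tau_k$ bounds the relaxation time in iterations. For Borel $V:\mathbb R^N\to[0,1]$ and large $k$, define

$$\lambda_k(V)=\inf\Big\{\int\big(\sigma^2\eta_k^2|\nabla\phi|^2+V\phi^2\big)d\pi_k:\ \phi\in C^1,\ \int\phi^2d\pi_k=1\Big\}. \tag{2}$$

**Theorem 1 (Spectral test).** *Assume A1–A4.*

*(a) For each Borel $V:\mathbb R^N\to[0,1]$, almost surely on $\mathcal E_U$,*
$$\sum_kV(\theta_k)<\infty\iff\sum_k\lambda_k(V)<\infty .$$

*(b) $P_J(\mathcal E_U)>0$ if and only if $\sum_k\lambda_k(\mathbf 1_{U^c})<\infty$.*

*(c) Let $J'\in C^1$ and $V=\min\{1,|\nabla J'-\nabla J|^2\}$. On $\mathcal E_U$, the cost $J'$ is refutable if $\sum_k\lambda_k(V)=\infty$ and irrefutable otherwise.*

The series can often be decided from the bounds

$$c\int\min\{V,\tau_k^{-1}\}\,d\pi_k\ \le\ \lambda_k(V)\ \le\ \int V\,d\pi_k. \tag{3}$$

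Both corollaries below assume A1–A4.

**Corollary 1 (Logarithmic cooling).** *Suppose $(\log k)/\beta_k\to u>0$ and $\{\bar J\le u\}\subset U$. Then $P_J(\mathcal E_U)>0$, and on $\mathcal E_U$ the run determines $\nabla J$ on $\{\bar J<u\}$. Every rival with the same gradient in a neighborhood of $\{\bar J\le u\}$ is irrefutable on $\mathcal E_U$.*

**Corollary 2 (Flat and non-isolated minima).** *Let $\mathcal M\subset U$ be a compact smooth submanifold without boundary, possibly a point. Suppose that, for some $r\ge2$,*
$$c\min\{1,\operatorname{dist}(\cdot,\mathcal M)^r\}\le\bar J\le C\operatorname{dist}(\cdot,\mathcal M)^r .$$
*Let $h=\nabla J'-\nabla J$ be smooth and let $j\ge0$ be an integer. Then, on $\mathcal E_U$:*

- *$J'$ is irrefutable if $\sum_k\eta_k^{2j/r}<\infty$ and all derivatives of $h$ of order less than $j$ vanish on $\mathcal M$.*
- *$J'$ is refutable if $\sum_k\eta_k^{2j/r}=\infty$ and some derivative of $h$ of order at most $j$ is nonzero somewhere on $\mathcal M$.*

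So a flatter minimum reveals more derivatives.

*Remark. Average information gives the wrong test.* One cannot replace $\lambda_k(V)$ by $\int V\,d\pi_k$. Let $N=1$. Take $J=\bar J$ even, nondecreasing on $[0,\infty)$, equal to $x^2$ near $0$, equal to $1$ on $[1,3]$, and eventually linear with positive slope. Muckenhoupt's criterion [16] gives A3 with $\alpha=0$, with $U$ any large interval.

Take $\beta_k=\log(k+1)$, and let $J'-J$ be a bump in $[2,3]$. Then $\int V\,d\pi_k\asymp\sqrt{\log k}/k$, which is not summable. A test function that falls from $1$ to $0$ on $[1,2]$ gives $\lambda_k(V)\le C/(k\log^{3/2}k)$. Hence $J'$ is irrefutable.

## IV. Main Result II. Reconstruction at a Nondegenerate Minimum

Let $\nabla J(\theta^*)=0$ and $H=\nabla^2J(\theta^*)\succ0$. Let $\mathcal C$ be the event $\{\theta_k\to\theta^*\}$. Under A1 and A2 it is standard that $P_J(\mathcal C)>0$ if $\eta_k\log k\to0$ [17, Sec. 7]. Define

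$$m=\sup\Big\{j\in\mathbb N:\sum_k\eta_k^{j-1}=\infty\Big\}\ge2,\qquad S_p=S_p(n)=\sum_{k<n}\eta_k^p .$$

### A. The Visible Part of the Cost

**Theorem 2.** *Assume A1 and A2, and let $J'$ be smooth. If $\nabla^jJ'(\theta^*)\ne\nabla^jJ(\theta^*)$ for some finite $j$ with $1\le j\le m$, then $J'$ is refutable on $\mathcal C$. If $m<\infty$ and there is no such $j$, then $J'$ is irrefutable on $\mathcal C$.*

Thus a convergent run identifies a real-analytic cost among all real-analytic costs exactly when $\sum_k\eta_k^p=\infty$ for every $p$.

The Robbins–Monro conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ say precisely that $m=2$. The next result shows that no convergent algorithm can conceal more, except at a null set of locations.

**Proposition 1.** *Assume A2. Let the learner choose $\theta_k$ by any fixed rule from its past observations, and let the observer see all pairs $(\theta_k,g_k)$. Let $J,J'\in C^2$, with $\nabla J$ Lipschitz and $\nabla^2J(0)\ne\nabla^2J'(0)$. For almost every $t\in\mathbb R^N$, if the true cost is $J(\cdot-t)$, then $J'(\cdot-t)$ is refutable on $\{\theta_k\to t\}$.*

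### B. Reconstruction Algorithm and Accuracy

> **Algorithm 1. Passive polynomial regression of degree $d$.**
>
> 1. Let $\Phi(\theta)$ be the vector of monomials of degree at most $d$. Set $\Gamma=0$ and $Y=0$.
> 2. For $k<n$, update $\Gamma\leftarrow\Gamma+\Phi(\theta_k)\Phi(\theta_k)^\top$ and $Y\leftarrow Y+g_k\Phi(\theta_k)^\top$.
> 3. Form $\hat F=Y\Gamma^{+}\Phi$. Let $\hat\theta$ be a zero of $\hat F$ nearest to $\theta_n$, or $\theta_n$ if there is none.
> 4. Estimate $\nabla^{j+1}J(\theta^*)$ by $\nabla^j\hat F(\hat\theta)$ for $1\le j\le d$.

The algorithm has no bandwidth, and its memory does not grow with $n$. Its guarantee needs only the following weakening of A2.

**A5.** $E[\xi_k\mid\mathcal F_k]=0$. While $\theta_k$ is in a fixed neighborhood of $\theta^*$, the conditional moments of $\xi_k$ of each order are uniformly bounded, and its conditional covariance is $\Sigma(\theta_k)$. Here $\Sigma$ is Lipschitz and $\Sigma(\theta^*)\succ0$.

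**Theorem 3.** *Assume A1 and A5. Let $1\le j\le d$ and $\sum_k\eta_k^d=\infty$.*

*(a) On $\mathcal C$,*
$$\big|\nabla^j\hat F(\hat\theta)-\nabla^{j+1}J(\theta^*)\big|=O_P\Big(\sqrt{(1+S_{d+1})/S_j}\Big),$$
*and this rate tends to zero. If $m<\infty$ and $d=m-1$, the rate is $S_j^{-1/2}$.*

*(b) Assume also A2 and $P_J(\mathcal C)>0$. There is a smooth compactly supported $\psi$ with the following property. Suppose an estimator of $\nabla^{j+1}J(\theta^*)$ has error $o_P(S_j^{-1/2})$ on $\mathcal C$ under $J$. Then, under $J+S_j^{-1/2}\psi$, its error is at least $S_j^{-1/2}$ with probability bounded away from zero for large $n$. This remains true if we count only runs with $\theta_n$ in a prescribed neighborhood of $\theta^*$.*

For $\eta_k=k^{-\gamma}$, the optimal rate for the derivative of order $j+1$ is therefore $n^{-(1-j\gamma)/2}$ if $j\gamma<1$, and $(\log n)^{-1/2}$ if $j\gamma=1$. If $j\gamma>1$, no consistent estimator exists.

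## V. Illustrative Applications

We apply Theorem 2 to two learning problems discussed in [1], under A1 and A2.

### A. Empirical Risk Minimization. When Does a Run Disclose Its Data?

Consider noisy full-batch gradient descent on

$$J(\theta)=\sum_{i=1}^M\ell(\langle a_i,\theta\rangle)+\frac\omega2|\theta|^2,\qquad\ell(t)=\log(1+e^{-t}).$$

Each $a_i\in\mathbb R^N$ is a feature vector multiplied by its label. The observer knows $M$ and $\omega>0$. Let $\eta_k=k^{-\gamma}$ with $0<\gamma<1$, so that $m=\lfloor1/\gamma\rfloor+1$.

**Corollary 3.** *The following hold for Lebesgue-almost every data set $(a_1,\dots,a_M)$.*

*(i) If $MN\ge\binom{N+m}{m}$, a continuum of data sets produce runs whose laws are equivalent to the true one.*

*(ii) If $m\ge3$, $N\ge7$ and $MN<\binom{N+m-1}{m}$, the run almost surely determines the data set up to order.*

The two thresholds differ by the factor $1+m/N$. For large $N$, the critical number of records is about $N^2/6$ at $\gamma=1/2$ and $N^3/24$ at $\gamma=1/3$. Tensor decomposition was used to reconstruct data from a gradient at chosen weights in [18]. Here the observer chooses nothing.

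### B. Regularized Policy Gradient

Take a finite Markov decision process (MDP) with at least two actions, transitions $P$, cost $c$, discount $\delta\in(0,1)$ and a strictly positive initial law. For a policy $\pi$, let the row vector $d^\pi$ be its normalized discounted state occupancy. The learner uses softmax policies, with logits summing to zero in each state, and minimizes

$$J(\theta)=\sum_{s,a}d^{\pi}(s)\,\pi(a|s)\,\big[c(s,a)+\omega\log\pi(a|s)\big],\qquad\pi=\pi_\theta,\quad\omega>0 .$$

The observer knows only the state and action sets and the form of $J$.

**Corollary 4.** *Let $\mathcal C$ be the event of convergence to the optimal policy. If $\sum_k\eta_k^2<\infty$, there is an MDP in which actions have no effect on transitions and whose objective is irrefutable on $\mathcal C$. If $\sum_k\eta_k^2=\infty$, then on $\mathcal C$ the run determines $J-\min J$ and every $d^\pi$.*

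## VI. Preliminaries for the Proof of Theorem 1

The first tool is the Gaussian case of [9]. It holds for any causal rule that selects $\theta_k$.

**Lemma 1.** *Assume A2, and let $h=\nabla J'-\nabla J$. Then $J'$ is irrefutable on $\{\sum_k|h(\theta_k)|^2<\infty\}$ and refutable on its complement.*

*Proof.* The likelihood ratio of $J'$ to $J$ at time $n$ is $Z_n=\exp(M_n-\langle M\rangle_n/2)$, where
$$M_n=\sigma^{-2}\sum_{k<n}\langle h(\theta_k),\xi_k\rangle,\qquad\langle M\rangle_n=\sigma^{-2}\sum_{k<n}|h(\theta_k)|^2 .$$
Under $P_J$, $M_n$ converges where $\langle M\rangle_\infty<\infty$, and $M_n=o(\langle M\rangle_n)$ elsewhere. So $Z_\infty>0$ exactly on the first event. Finally, $Z_\infty$ is the density of the part of $P_{J'}$ that is absolutely continuous with respect to $P_J$. ∎

The second tool is Lévy's conditional Borel–Cantelli lemma. If $Y_b\in[0,1]$ is adapted to $(\mathcal G_b)$, then almost surely $\sum_bY_b<\infty$ if and only if $\sum_bE[Y_b\mid\mathcal G_{b-1}]<\infty$.

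## VII. Proof of the Main Result (Theorem 1)

Replacing $(J,\eta_k)$ by $(J/\sigma,\sigma\eta_k)$, we may take $\sigma=1$. Until Step 3 below, the run is driven by $\bar J$ and starts at an arbitrary time and state.

### A. A Reversible Surrogate for SGD

Fix a small $\eta$, and put $\beta=2/\eta$ and $\tau=\eta^{\alpha-2}$. Let $\varphi_\eta$ be the $\mathcal N(0,\eta^2I)$ density. The SGD kernel is $p_\eta(x,y)=\varphi_\eta(y-x+\eta\nabla\bar J(x))$. Define the symmetric weight

$$w(x,y)=\varphi_\eta(y-x)\exp\Big(-\beta\Big[2\bar J\Big(\frac{x+y}2\Big)-\frac{\bar J(x)+\bar J(y)}2\Big]\Big). \tag{4}$$

The kernel $q_\eta(x,y)=w(x,y)/\int w(x,y')\,dy'$ is reversible for the probability density $\mu(x)\propto\int w(x,y)\,dy$. Let $(X_i)$ be its Markov chain, and let $\lambda(V)$ be (2) at step size $\eta$.

**Lemma 2.** *The following hold for small $\eta$, with constants depending only on $\bar J$.*

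*(i) $\mu\asymp\pi_\beta$. Writing $y=x+\eta v$, we have $q_\eta(x,y)\le C\varphi_{2\eta}(y-x)$ and*
$$|\log(q_\eta/p_\eta)(x,y)|\le C\min\{\eta^2(1+|v|^3),\ \eta(1+|v|^2)\}.$$

*(ii) $\chi^2\big(q_\eta^L(x,\cdot)\,\|\,\mu\big)\le C\eta^{-N}\exp(\beta\bar J(x)-cL/\tau)$ for $L\ge1$.*

*(iii) For every even $L\ge\tau$ and every Borel $V$ with values in $[0,1]$,*
$$1-E_\mu\prod_{i=0}^L\frac1{1+V(X_i)}\ \asymp\ \min\{1,L\lambda(V)\}.$$

### B. Comparing Path Laws

Let $L=L(k)=2\lceil K_0\tau_k\log k\rceil$ and $\varepsilon=L/k$. A4 says that $\tau_k\log^2k\le Ck\eta_k$. Together with $\tau_k\eta_k^2\le1$ and $\eta_k\log k\le C$, this gives

$$\varepsilon\le C\eta_k/\log k,\qquad L(\varepsilon^2+\eta_k^4)\log k\le C. \tag{5}$$

By A1, $\eta_j/\eta_k=1+O(\varepsilon)$ for $j\in[k,k+3L]$. Lemma 2(ii) lets us fix $K_0$ so that, for large $k$ and $\eta=\eta_j$ with any such $j$,

$$\chi^2\big(q_\eta^L(x,\cdot)\,\|\,\mu\big)\le e^{\beta\bar J(x)}k^{-N-14}. \tag{6}$$

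**Lemma 3.** *Let $k$ be large, $j\in[k,k+3L]$ and $x\in\mathbb R^N$. Let $P$ be the law of $(\theta_k,\dots,\theta_{k+3L})$ given $\theta_k=x$. Let $Q$ be the law of $3L$ steps of $q_{\eta_j}$ from $x$. Every path functional $F$ with values in $[0,1]$ satisfies*
$$E_QF\le CE_PF+k^{-4},\qquad E_PF\le CE_QF+k^{-4},$$
*where $C$ does not depend on $k,j,x$ or $F$.*

### C. The Zero–One Law

Choose $k_1$ large and set $k_{b+1}=k_b+L(k_b)$. Define
$$y_b=\frac{\beta_{k_b}\bar J(\theta_{k_b})}{\log k_b},\qquad\mathcal B=\Big\{\sup_b\bar J(\theta_{k_b})<\infty\Big\}.$$

*Step 1: the run descends to the thermal scale.* Fix $R$ and suppose $\bar J(\theta_{k_b})\le R$, with $b$ large. Put $k=k_b$, $\beta=\beta_k$, $l=\max\{y_b-1,N+4\}\log k$ and $A=\{\beta\bar J>l\}$. By A4, $l/\beta$ is bounded.

For a fixed large $\beta_0$,
$$\int_Ae^{-\beta\bar J}\le e^{-l(1-\beta_0/\beta)}\int e^{-\beta_0\bar J},\qquad\int e^{-\beta\bar J}\ge c\beta^{-N/2}.$$
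Hence $\mu(A)\le k^Ne^{-l}$. Cauchy–Schwarz and (6) give
$$q_\eta^L(\theta_k,A)\le\mu(A)+\sqrt{\chi^2\,\mu(A)}\le2k^{-4}.$$

By Lemma 3, outside an event of conditional probability $Ck^{-4}$,
$$y_{b+1}\le(1+C\varepsilon)\max\{y_b-1,N+4\}\le\max\{y_b-\tfrac12,N+5\}.$$
The last inequality uses $\varepsilon y_b\le CR/\log^2k$, which follows from (5). By Borel–Cantelli, almost surely on $\mathcal B$ we have $y_b\le N+5$ for all large $b$.

Conversely, $y_b\le N+5$ implies $\bar J(\theta_{k_b})\le R$ for a fixed $R$, by A4. This condition has positive probability at any late block. By the preceding estimate it then persists forever with probability close to one. So $P(\mathcal B)>0$.

*Step 2: the information in one block.* Let
$$Y_b=1-\prod_{i=k_b}^{k_{b+1}}\frac1{1+V(\theta_i)},\qquad e_b=E[Y_b\mid\mathcal F_{k_{b-1}}].$$
Then $\sum_bY_b<\infty$ if and only if $\sum_iV(\theta_i)<\infty$.

Suppose $y_{b-1}\le N+5$. Put $k=k_{b-1}$ and take any $j\in[k_b,k_{b+1}]\subset[k,k+3L(k)]$. Then $\beta_j\bar J(\theta_k)\le(N+6)\log k$. By (6), the chain $q_{\eta_j}$ started at $\theta_k$ is within $k^{-4}$ of stationarity in total variation after $L(k)$ steps. Lemmas 2(iii) and 3 now give

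$$c\min\{1,L(k_b)\lambda_j(V)\}-Ck^{-4}\le e_b\le C\min\{1,L(k_b)\lambda_j(V)\}+Ck^{-4}.$$

Use the $j$ that maximizes $\lambda_j(V)$ on the left and the one that minimizes it on the right. This shows that, almost surely on $\mathcal B$, $\sum_be_b<\infty$ if and only if $\sum_j\lambda_j(V)<\infty$. Lévy's lemma, applied to even and odd $b$ separately, proves the equivalence in (a) on $\mathcal B$.

*Step 3: return to $J$.* For each $k_0$, start a $\bar J$-run at $\theta_{k_0}$ with the same noise as the true run. On $\{\theta_k\in U\text{ for all }k\ge k_0\}$ the two runs coincide and $\mathcal B$ holds. This proves (a). Part (c) follows from Lemma 1.

Necessity in (b) is (a) with $V=\mathbf 1_{U^c}$. For sufficiency, Steps 1 and 2 show that the $\bar J$-run stays in $U$ from some time $k_0\ge2$ onward with positive probability. Given $\theta_{k_0}$, the probability of staying is the same for $J$ and $\bar J$. Under both costs, $\theta_{k_0}$ has a strictly positive density. Hence $P_J(\mathcal E_U)>0$. ∎

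## VIII. Conclusion

The series of ground-state energies (2) decides which costs a single SGD run can refute. At a nondegenerate minimum, the derivative of order $j$ is visible exactly when $\sum_k\eta_k^{j-1}=\infty$. With polynomially decreasing steps, global adaptive IRL is therefore possible only in model classes determined by the visible derivatives.

Theorem 1 and the impossibility results assume additive Gaussian noise. Minibatch or rollout noise can disclose more through its own distribution. We have not treated degenerate wells cooled faster than A4 allows.

## Appendix

### A. Proof of Lemma 2

*(i)* Expand the bracket in (4) at $x$. The quadratic terms cancel, so the bracket equals $\bar J(x)+\frac12\langle\nabla\bar J(x),y-x\rangle+\rho(x,y)$, with
$$\beta|\rho|\le C\min\{|v|,\eta|v|^2,\eta^2|v|^3\}.$$
Since $\beta\eta=2$,
$$w(x,y)=e^{-\beta\bar J(x)+|\nabla\bar J(x)|^2/2}\,p_\eta(x,y)\,e^{-\beta\rho(x,y)},\qquad\int p_\eta e^{-\beta\rho}\,dy=1+O(\eta^2).$$
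As $\nabla\bar J$ is bounded, this proves (i). We also have

$$q_\eta(x,y)\ge c\eta^{-N}\mathbf 1\{|v|\le1\},\qquad\pi_\beta(x)\le e^{C|v|}\pi_\beta(x+\eta v). \tag{7}$$

*Dirichlet forms.* Let $\mathsf Q$ be the self-adjoint operator of $q_\eta$ on $L^2(\mu)$, and put
$$\mathcal D(f)=\langle f,(I-\mathsf Q)f\rangle=\tfrac12\iint(f(y)-f(x))^2\mu(x)q_\eta(x,y)\,dx\,dy .$$
For $f\in C^1$, we have $(f(x+\eta v)-f(x))^2\le\eta^2|v|^2\int_0^1|\nabla f(x+t\eta v)|^2dt$. With (i) and (7), this gives

$$\mathcal D(f)\le C\eta^2\int|\nabla f|^2d\pi_\beta. \tag{8}$$

For $f\in L^2(\mu)$, let $\tilde f$ be its convolution with a standard mollifier of radius $\eta$. By Cauchy–Schwarz,
$$|\tilde f(x)-f(x)|^2+\eta^2|\nabla\tilde f(x)|^2\le C\eta^{-N}\int_{|y-x|\le\eta}(f(y)-f(x))^2dy .$$
So (7) gives

$$\|f-\tilde f\|^2+\eta^2\|\nabla\tilde f\|^2\le C\mathcal D(f). \tag{9}$$

Apply A3 and the definition of $\lambda(V)$ to $\tilde f$. Using (8), (9), $V\le1$ and $\lambda(V)\le1$, we obtain

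$$\operatorname{Var}_\mu f\le C\tau\mathcal D(f),\qquad\inf_{f\ne0}\frac{\mathcal D(f)+\mu(Vf^2)}{\mu(f^2)}\asymp\lambda(V). \tag{10}$$

To bound the negative spectrum, write
$$2f(x)=[f(x)+f(y)]-[f(y)+f(z)]+[f(z)+f(x)].$$
Square this, average over $y,z\in B(x,\eta/2)$, and integrate against $\mu$. By (7), $\|f\|^2\le C\langle f,(I+\mathsf Q)f\rangle$. Hence $\mathsf Q\succeq-(1-c)I$.

*(ii)* By (10) and the last bound, $\mathsf Q$ has norm at most $1-c/\tau$ on mean-zero functions. By (i) and (7),
$$\int q_\eta(x,y)^2/\mu(y)\,dy\le C\eta^{-N}e^{\beta\bar J(x)}.$$
Now apply $\mathsf Q^{L-1}$ to $q_\eta(x,\cdot)/\mu-1$.

*(iii)* Let $G$ be multiplication by $(1+V)^{-1/2}$, and let $\mathsf A=G\mathsf QG$. The expectation in (iii) is $s=\langle G1,\mathsf A^LG1\rangle$. If $f=Gg$, then
$$\langle g,(I-\mathsf A)g\rangle=\mathcal D(f)+\mu(Vf^2),\qquad\|g\|^2=\mu(f^2)+\mu(Vf^2).$$
By (10), $\Lambda:=1-\sup\operatorname{spec}\mathsf A$ satisfies $\Lambda\asymp\lambda(V)$. Taking $f=1$ shows $\Lambda\le1/2$. Since also $\mathsf A\succeq-(1-c)I$, we get $s\le(1-c\lambda(V))^L$. This is the lower bound in (iii).

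For the upper bound, take $\Lambda'\in(\Lambda,1)$ and a unit vector $g$ in the spectral subspace of $\mathsf A$ for $[1-\Lambda',1]$. With $f=Gg$,
$$\langle G1,g\rangle^2=\mu(f)^2=1-\mu(Vf^2)-\operatorname{Var}_\mu f\ge1-C\tau\Lambda'.$$
Because $L$ is even,
$$s\ge(1-\Lambda')^L\langle G1,g\rangle^2\ge1-(L+C\tau)\Lambda'.$$
Let $\Lambda'\downarrow\Lambda$. ∎

### B. Proof of Lemma 3

Put $\eta=\eta_j$ and $y=x+\eta v$. For $i\in[k,k+3L]$, the Gaussian formula gives $|\log(p_\eta/p_{\eta_i})|\le C\varepsilon(1+|v|^2)$.

Let $\Delta$ be the one-step log-likelihood ratio of either chain with respect to the other. By Lemma 2(i) and (5),
$$|\Delta|\le C(\varepsilon+\eta^2)(1+|v|^3),\qquad|\Delta|\le C\eta(1+|v|^2).$$
Under the reference chain, given the past, $Ee^\Delta=1$ and $v$ has density at most $C\varphi_2$.

Take $t=c_1\log k$. By A4 we can choose $c_1>0$ so small that $t|\Delta|\le(1+|v|^2)/16$. Since $E\Delta\le0$,
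$$Ee^{t\Delta}\le1+t^2E\big[\Delta^2e^{t|\Delta|}\big]\le1+Ct^2(\varepsilon^2+\eta^4).$$

By (5), the likelihood ratio $Z$ of the whole block satisfies $EZ^t\le e^{Ct}$. Therefore, for any $K>1$,
$$E[ZF]\le K\,EF+K^{1-t}e^{Ct}.$$
Once $t\ge2$, the last term is at most $(e^C/\sqrt K)^t$. For a large constant $K$, this is at most $k^{-4}$. ∎

### C. Proofs of (3) and Corollaries 1 and 2

*Inequality (3).* The choice $\phi=1$ gives the upper bound. For the lower bound, let $W=\min\{V,\tau_k^{-1}\}$ and $\pi_k(\phi^2)=1$. Then
$$\pi_k(W)=\pi_k(W)\big[\pi_k(\phi)^2+\operatorname{Var}_{\pi_k}\phi\big]\le2\pi_k(W\phi^2)+3\tau_k^{-1}\operatorname{Var}_{\pi_k}\phi .$$
Now apply A3.

*Corollary 1.* Since $\bar J$ is Lipschitz and $e^{-\beta_0\bar J}$ is integrable, the sublevel sets of $\bar J$ are compact. So $\bar J\ge u'>u$ outside any given neighborhood of $\{\bar J\le u\}$. That region has $\pi_k$-measure at most $k^{-u'/u+o(1)}$, which is summable. Theorem 1(b), Theorem 1(c) and (3) give positivity and irrefutability.

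If an open ball $B$ meets $\{\bar J<u\}$, then (3) gives $\lambda_k(\mathbf 1_B)\ge k^{-u''/u+o(1)}$ for some $u''<u$. So every such rational ball is visited infinitely often. By the strong law, the averages of $g_k$ over these visits accumulate in the closed convex hull of $\nabla J(B)$. Shrinking $B$ recovers $\nabla J$. ∎

*Corollary 2.* In tubular coordinates around $\mathcal M$, the growth condition gives
$$\int e^{-\beta\bar J}\asymp\beta^{-\operatorname{codim}\mathcal M/r},\qquad\int\operatorname{dist}(\cdot,\mathcal M)^{2j}d\pi_\beta\le C\beta^{-2j/r}.$$
In the first case $V\le C\operatorname{dist}(\cdot,\mathcal M)^{2j}$, and (3) applies.

In the second case, let $i\le j$ be the least order of a derivative of $h$ that does not vanish identically on $\mathcal M$. This derivative is nonzero in some normal direction at some point of $\mathcal M$. Hence $|h|\ge c\beta^{-i/r}$ on a set of $\pi_\beta$-measure at least $c$. Since $\tau_k\le Ck$, (3) gives
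$$\lambda_k(V)\ge c\min\{\eta_k^{2j/r},1/k\}.$$
This series diverges by Cauchy condensation. ∎

### D. Proofs of Theorems 2 and 3

Put $x_k=\theta_k-\theta^*$ and $z_k=x_k/\sqrt{\eta_k}$. Fix a small $r_0$ and a large $k_0$, and let
$$\chi_k=\mathbf 1\{|x_i|\le r_0\text{ for }k_0\le i\le k\}.$$
As $k_0\to\infty$, the events $\mathcal C_0=\{\chi_k=1\text{ for all }k\ge k_0\}$ increase to a superset of $\mathcal C$. It therefore suffices to argue on one such event. The finitely many terms with $k<k_0$ do not affect the estimates below.

Let $\nu$ be the nondegenerate Gaussian law that is invariant for
$$\mathcal Af=-\langle Hz,\nabla f\rangle+\tfrac12\operatorname{tr}\big(\Sigma(\theta^*)\nabla^2f\big).$$
The next lemma is a weighted ergodic theorem of the kind proved in [19], [20].

**Lemma 4.** *Assume A1 and A5.*

*(i) $\sup_{k\ge k_0}E[\chi_k|z_k|^{2p}]<\infty$ for every integer $p\ge1$.*

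*(ii) If $p\ge0$, $S_p\to\infty$ and $f$ is a polynomial, then $S_p^{-1}\sum_{k<n}\eta_k^pf(z_k)\to\nu(f)$ in probability on $\mathcal C_0$.*

*Proof.* (i) If $\chi_k=1$ and $k$ is large, then $|x_k-\eta_k\nabla J(\theta_k)|\le(1-c\eta_k)|x_k|$. Taylor's formula and Young's inequality give
$$E[|x_{k+1}|^{2p}\mid\mathcal F_k]\le(1-c\eta_k)|x_k|^{2p}+C\eta_k^2|x_k|^{2p-2}+C\eta_k^{2p}\le(1-c'\eta_k)|x_k|^{2p}+C\eta_k^{p+1}.$$
By A1, $\eta_k/\eta_{k+1}=1+o(\eta_k)$. So $u_k=E[\chi_k|z_k|^{2p}]$ eventually satisfies $u_{k+1}\le(1-c''\eta_k)u_k+C\eta_k$, and is bounded.

(ii) The first-order part of $\mathcal A$ is invertible on homogeneous polynomials of each positive degree. The second-order part lowers the degree. Hence $f-\nu(f)=\mathcal A\zeta$ for some polynomial $\zeta$. When $\chi_k=1$,
$$z_{k+1}=(1+o(\eta_k))\big(z_k-\eta_kHz_k-\sqrt{\eta_k}\,\xi_k+O(\eta_k^{3/2}|z_k|^2)\big).$$
By Taylor's formula, A5 and (i),
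$$\chi_k\big(\zeta(z_{k+1})-\zeta(z_k)\big)=\chi_k\eta_k\mathcal A\zeta(z_k)+D_k+R_k ,$$
where the $D_k$ are martingale differences, $ED_k^2=O(\eta_k)$ and $E|R_k|=o(\eta_k)$.

Multiply by the monotone weights $c_k=\eta_k^{p-1}$ and sum. We have $\max_{k<n}c_k=o(S_p)$: the weights are bounded if $p\ge1$, and otherwise the ratio is $O(1/(n\eta_n))$.

By summation by parts, the left side has $L^1$ norm $O(\max c_k)$ on $\mathcal C_0$. The martingale has variance $O(S_p\max c_k)=o(S_p^2)$. The remainders sum to $o(S_p)$ in $L^1$. ∎

*Proof of Theorem 2.* Let $h=\nabla J'-\nabla J$. If $m<\infty$ and the derivatives agree through order $m$, then $|h|\le C|x|^m$ near $\theta^*$. Lemma 4(i) gives
$$E\sum_k\chi_k|h(\theta_k)|^2\le C\sum_k\eta_k^m<\infty .$$

If some derivative of order at most $m$ differs, the first nonzero homogeneous Taylor term $h_i$ of $h$ has degree $i\le m-1$, so $S_i\to\infty$. By Lemma 4,
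$$\sum_{k<n}|h(\theta_k)|^2\ge\big(\tfrac12\nu(|h_i|^2)+o_P(1)\big)S_i-O_P(1+S_{i+1}).$$
The right side tends to infinity in probability, because $S_{i+1}=o(S_i)$. Lemma 1 completes both cases. ∎

*Proof of Theorem 3(a).* Write a polynomial of degree at most $d$ in $x$ as a sum of homogeneous parts, $f=\sum_if_i$. Put $\|f\|_n^2=\sum_iS_i|f_i|^2$, where $|f_i|$ is the Euclidean norm of the coefficients.

Apply Lemma 4(ii) to products of monomials, and use $S_{(i+i')/2}\le\sqrt{S_iS_{i'}}$. Uniformly in $f$,

$$\sum_{k<n}f(x_k)^2=\sum_{k<n}\nu\Big[\Big(\sum_i\eta_k^{i/2}f_i\Big)^2\Big]+o_P(1)\|f\|_n^2\ge(c-o_P(1))\|f\|_n^2. \tag{11}$$

Let $F$ be the Taylor polynomial of $\nabla J$ of degree $d$ at $\theta^*$. Then $\hat F-F$ is the least-squares fit to the values $\xi_k+(\nabla J-F)(\theta_k)$. By Lemma 4(i),
$$\sum_{k<n}|(\nabla J-F)(\theta_k)|^2=O_P(1+S_{d+1}).$$
For each monomial $e$ of degree $i\le d$, the martingale variance bound gives $S_i^{-1/2}\sum_{k<n}e(x_k)\xi_k=O_P(1)$. Together with (11), these yield
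$$\|\hat F-F\|_n=O_P\big(\sqrt{1+S_{d+1}}\big).$$

So the coefficients of $\hat F-F$ of degree $i$ are $O_P(\sqrt{(1+S_{d+1})/S_i})$, and all of them tend to zero. Since $F(\theta^*)=0$ and $\nabla F(\theta^*)=H$ is invertible, with probability tending to one $\hat F$ has exactly one zero in a fixed small ball around $\theta^*$. This zero is within $C|\hat F(\theta^*)|$ of $\theta^*$. It is also the zero nearest to $\theta_n$, because $\theta_n\to\theta^*$. Evaluating $\nabla^j\hat F$ there, and using $S_0\ge cS_j$, proves (a). ∎

*Proof of Theorem 3(b).* Let $\psi$ equal the $(j+1)$-th power of the first coordinate of $x$ near $\theta^*$. Put $J_n=J+S_j^{-1/2}\psi$. The target derivatives under $J$ and $J_n$ differ by at least $2S_j^{-1/2}$.

By Lemma 4(i), $E\sum_{k_0\le k<n}\chi_k|\nabla(J_n-J)(\theta_k)|^2\le C$. So the likelihood ratio $Z_n$ of $J_n$ to $J$ satisfies $\log Z_n=O_P(1)$ on $\mathcal C$.

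Let $A_n$ be the event that the estimate is within $S_j^{-1/2}$ of the target under $J$, that $\theta_n$ is in the prescribed neighborhood, and that $Z_n\ge c$. For small $c$, $\liminf P_J(A_n)>0$. Since $P_{J_n}(A_n)\ge cP_J(A_n)$, the claim follows. ∎

### E. Proof of Proposition 1

Choose a component $h_1$ of $\nabla J'-\nabla J$ and a unit vector $v$ such that $\partial_vh_1\ge c>0$ on a ball $B$ around $0$. Draw $t\sim\mathcal N(0,I)$, and define
$$A_k(s)=\big\{\theta_k-t-sv\in B,\ \ |h_1(\theta_k-t-sv)|\le\epsilon/\sqrt k\big\}.$$
For $s_i=3i\epsilon/(c\sqrt k)$ with $0\le i<K$, these events are disjoint.

Consider the joint law of $t+sv$ and the history up to $\theta_k$. Since $\nabla J$ is Lipschitz, its relative entropy with respect to the law at $s=0$ is at most $Cks^2$. Pinsker's inequality gives $P(A_k(0))\le1/K+CK\epsilon$. Optimizing over $K$ gives $P(A_k(0))\le C\sqrt\epsilon$.

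Suppose that, on an event $F$ of positive probability, $\sum_kh_1(\theta_k-t)^2\le R$ and $\theta_k-t\in B$ for all $k\ge k_0$. Then
$$R\ge\sum_{k\ge k_0}\frac{\epsilon^2}k\big(P(F)-C\sqrt\epsilon\big),$$
which is infinite for small $\epsilon$. So the series diverges almost surely on $\{\theta_k\to t\}$. Fubini's theorem and Lemma 1 finish the proof. ∎

### F. Proof of Corollary 3

The cost is strongly convex and has a Lipschitz gradient. So Lemma 4(i) holds without localization, and the run converges almost surely.

Put $t_i=\langle a_i,\theta^*\rangle$ and $T_j=\sum_i\ell^{(j)}(t_i)a_i^{\otimes j}$. By Theorems 2 and 3, the run determines $(\theta^*,T_2,\dots,T_m)$, and data sets that share these values give equivalent laws. This is an analytic map of the data into a space of dimension $\binom{N+m}m-1$.

*(i)* Off a null set the map has locally constant rank. Its fibers there have positive dimension.

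*(ii)* We use [21, Theorem 1.1]: if $m\ge3$, $N\ge7$ and $MN<\binom{N+m-1}m$, a general sum of $M$ $m$-th tensor powers in $\mathbb C^N$ has rank $M$ and a unique decomposition into $M$ rank-one symmetric terms. The exceptional sums form a cone. They therefore lie in the zero set of a homogeneous polynomial $\mathcal Q$ that does not vanish on all such sums.

*The tensor $T_m$ is general.* By analyticity, it suffices to show that $\mathcal Q(T_m)$ is not identically zero. Set $a_i=\epsilon b_i$ and $\bar b=\sum_ib_i$. As $\epsilon\to0$,
$$t_i=\epsilon^2\langle b_i,\bar b\rangle/(2\omega)+O(\epsilon^4).$$
Also $\ell'(t)=\frac12(\tanh(t/2)-1)$, and every odd Taylor coefficient of $\tanh$ is nonzero. So the leading term of $T_m$ is a nonzero multiple of $\sum_ib_i^{\otimes m}$ if $m$ is even, and of $\sum_i\langle b_i,\bar b\rangle b_i^{\otimes m}$ if $m$ is odd.

The even case is immediate. For the odd case, work where all $\langle b_i,b_{i'}\rangle>0$. The map $b_i\mapsto\langle b_i,\bar b\rangle^{1/m}b_i$ preserves directions. Its Jacobian in the log-lengths is $I+(I+\Pi)/m$, where $\Pi$ is a stochastic matrix, and is therefore invertible. So its image contains an open set, on which $\mathcal Q$ of the sum of powers cannot vanish identically.

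*Recovering directions.* For almost every data set, all $t_i$ are nonzero. The tensors $a_i^{\otimes(m-1)}$ are also linearly independent, since $M\le\binom{N+m-2}{m-1}$.

Suppose $(a_i')$ has the same $(\theta^*,T_2,\dots,T_m)$. Uniqueness for $T_m$ gives $a_i'=(t_i'/t_i)a_i$ with $t_i'\ne0$, after reordering. Put $f_j(t)=t^j\ell^{(j)}(t)$. Comparing coefficients in $T_m$ and $T_{m-1}$ gives
$$f_m(t_i')=f_m(t_i),\qquad f_{m-1}(t_i')=f_{m-1}(t_i).$$

*Recovering lengths.* Both functions are even. For $\Theta(s)=f_{m-1}(e^s)$ we have $\Theta'(s)=f_m(e^s)+(m-1)\Theta(s)$. So $(\Theta,\Theta')$ takes the same value at $\log|t_i|$ and $\log|t_i'|$.

Consider the pairs $s\ne s'$ with $\Theta(s)=\Theta(s')$ and $\Theta'(s)=\Theta'(s')\ne0$. Near such a pair, the first equation defines an analytic curve $s'=\varsigma(s)$. If the pair were not isolated, the second equation would hold along this curve and force $\varsigma'=1$. Then $\Theta$ would be periodic, which is impossible because $\Theta\not\equiv0$ and $\Theta(s)\to0$ as $s\to-\infty$.

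So these pairs are countable, as are the zeros of $\Theta'$. Each $t_i$ is a nonconstant analytic function of the data, and so avoids any given countable set almost everywhere. Hence $a_i'=\pm a_i$.

*Recovering signs.* Since $\ell(-t)=\ell(t)+t$, flipping the signs in an index set $I$ adds $\sum_{i\in I}a_i$ to $\nabla J$. Both gradients vanish at $\theta^*$, so this sum is zero. For almost every data set, that forces $I=\emptyset$. ∎

### G. Proof of Corollary 4

Let $\pi^*$ be the optimal policy, $P_*$ its state transition matrix, and $d^*=d^{\pi^*}$. Put $\kappa_s=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))$. The soft suboptimality identity of [22] reads
$$J-\min J=\omega\sum_sd^\pi(s)\kappa_s .$$
Define
$$B(sa,\cdot)=\delta\big(P(\cdot|s,a)-P_*(s,\cdot)\big)(I-\delta P_*)^{-1},\qquad B_\pi(s,\cdot)=\sum_a\pi(a|s)B(sa,\cdot).$$
Then $I-\delta P_\pi=(I-B_\pi)(I-\delta P_*)$, so $d^\pi=d^*(I-B_\pi)^{-1}$. Since $B_{\pi^*}=0$ and $\kappa=O(|x|^2)$,

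$$J-\min J=\omega\,d^*\kappa+\omega\,d^*B_\pi\kappa+O(|x|^4). \tag{12}$$

In particular, the minimum is nondegenerate.

Suppose $\sum\eta_k^2<\infty$, so that $m=2$. The MDP with transitions $P_*(s,\cdot)$ for every action and cost $-\omega\log\pi^*$ has objective $\omega\,d^*\kappa$. By (12) and Theorem 2, it is irrefutable.

Suppose $\sum\eta_k^2=\infty$, so that $m\ge3$. Extend $J$ to all logits by shift invariance. Let $\Delta_t$ be the Laplacian in the logits of state $t$, and put $v_t=1-\sum_a\pi^*(a|t)^2>0$. Differentiating (12) at $\theta^*$ gives
$$\Delta_tJ=\omega\,d^*(t)\,v_t,\qquad\partial_{sa}\Delta_tJ=\omega\,d^*(s)\,\pi^*(a|s)\,B(sa,t)\,v_t\quad(t\ne s).$$
Together with $\sum_sd^*(s)=1$ and $\sum_tB(sa,t)=0$, these determine $\omega$, $d^*$ and $B$. They therefore determine every $d^\pi$ and $J-\min J$. The run determines the required derivatives by Theorem 3. ∎
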